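# CONVERGENCE CONDITIONS FOR THE YABE-SAKAIWA CONJUGATE GRADIENT METHOD WITHOUT TRUNCATION

Claude

*Autonomous unpublished manuscript*

**Abstract** The conjugate gradient method of Yabe and Sakaiwa (2005) adds the correction term $\theta_k$ of the modified secant condition to the denominator of the Dai-Yuan formula, but discards the term when it is negative. We ask when negative values can be kept. We show that the relative corrections nearly telescope when the method stalls. This leads to a weight $t_k$ for which the untruncated method, restarted only when its denominator fails a descent test, converges under the Wolfe conditions on every strongly convex $C^4$ function. One more restart test gives global convergence for nonconvex $C^4$ functions with bounded level sets. We then consider nonnegative weights that depend only on the sign of $\theta_k$ and on the slope ratio of the line search, and that keep negative corrections at exact steps. Under the strong Wolfe conditions with $\sigma<1-2\delta$, convergence on strongly convex $C^3$ functions is guaranteed if and only if the weights satisfy an explicit inequality and the modulus of continuity of the third derivative satisfies the Osgood condition. In particular, the direct choice $t_k=1$ can fail on a strongly convex polynomial, and Hölder continuous third derivatives with exponent less than one do not suffice even for exact line searches.

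**Keywords:** Nonlinear programming, unconstrained optimization, conjugate gradient method, modified secant condition, global convergence, counterexample

## 1. Introduction

Consider the problem

$$\text{minimize } f(x),\qquad x\in\mathbf R^n, \tag{1.1}$$

where $f$ is a smooth function with gradient $g$. A conjugate gradient method for (1.1) has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{1.2}$$

where $g_k=g(x_k)$. We write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and we call the choice $\beta_{k+1}=0$ a restart. The step size $\alpha_k>0$ is required to satisfy the Wolfe conditions

$$f(x_k)-f(x_{k+1})\ge-\delta g_k^Ts_k, \tag{1.3}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{1.4}$$

with $0<\delta<\sigma<1$. In terms of the slope ratio

$$l_k=\frac{g_{k+1}^Td_k}{g_k^Td_k}, \tag{1.5}$$

condition (1.4) reads $l_k\le\sigma$. The strong Wolfe conditions require $|l_k|\le\sigma$, and an exact line search gives $l_k=0$.

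Dai and Yuan [1] proved global convergence under the Wolfe conditions for $\beta_{k+1}^{DY}=\|g_{k+1}\|^2/d_k^Ty_k$. Yabe and Sakaiwa [11] studied the formula

$$\beta_{k+1}=\frac{\|g_{k+1}\|^2}{\tau_{k+1}} \tag{1.6}$$

and obtained the same conclusion whenever $\tau_{k+1}\ge d_k^Ty_k$. Their denominator is built from the quantity

$$\theta_k=6(f(x_k)-f(x_{k+1}))+3(g_k+g_{k+1})^Ts_k \tag{1.7}$$

of Zhang, Deng and Chen [12] and Zhang and Xu [13]. For $f\in C^4$, the sum $s_k^Ty_k+\theta_k$ equals $s_k^T\nabla^2f(x_{k+1})s_k$ up to $O(\|s_k\|^4)$, whatever the sign of $\theta_k$. To stay within their convergence theorem, however, Yabe and Sakaiwa truncated the correction and took

$$\tau_{k+1}=d_k^Ty_k+\frac{t_k}{\alpha_k}\max\{\theta_k,0\},\qquad t_k\ge0. \tag{1.8}$$

They left the choice of $t_k$ open. In most of their experiments with $t_k=1$, the correction is discarded in at least 40 percent of the iterations. It is therefore natural to ask whether the truncation is needed, that is, whether one may use

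$$\tau_{k+1}=d_k^Ty_k+\frac{t_k}{\alpha_k}\theta_k. \tag{1.9}$$

To our knowledge, existing results do not answer this question, because (1.9) allows $\beta_{k+1}>\beta_{k+1}^{DY}$. Dai and Yuan [2] showed that the upper bound $1$ on $\beta_{k+1}/\beta_{k+1}^{DY}$ cannot in general be replaced by a larger constant. Gilbert and Nocedal [4] had observed a similar obstruction for the Fletcher-Reeves formula. Hu and Storey [5] and Dai and Yuan [3] admit larger parameters under conditions on products of such ratios, but these conditions have to be verified along the generated sequence. Wu, Wang and Zhang [10] retain negative corrections in a spectral conjugate gradient method by changing the line search conditions.

In this paper, we keep the usual line search conditions and restart only when (1.9) fails the descent test (2.1) below. Our main results are as follows.

**(a)** For any constant $t\ge0$, the choice

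$$t_k=\frac{t}{1-l_k} \tag{1.10}$$

gives convergence under the Wolfe conditions on every strongly convex $C^4$ function. With one more restart test, it gives $\liminf\|g_k\|=0$ for nonconvex $C^4$ functions with bounded level sets.

**(b)** Under the strong Wolfe conditions with $\sigma<1-2\delta$, every other rule $t_k=\psi(l_k)\ge0$ can fail on a strongly convex polynomial in two variables. If constant weights $t^+\ge0$ and $t^-\ge0$ are used for positive and negative $\theta_k$, then convergence on strongly convex $C^4$ functions is guaranteed exactly when $t^-\le\frac{1-\sigma}{1+\sigma}t^+$.

**(c)** For $t>0$, the class $C^4$ in (a) can be enlarged to the functions whose third derivative has a concave modulus of continuity $\omega$ if and only if $\int_0^1dh/\omega(h)=\infty$. The necessity holds already for exact line searches.

Thus the smoothness that makes the modified secant condition accurate to fourth order is almost exactly the smoothness that makes the truncation unnecessary.

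Section 2 derives the telescoping property of the corrections, and Section 3 uses it to prove a general convergence theorem. Section 4 states the algorithm. Section 5 constructs the counterexamples and gives the necessary and sufficient conditions.

## 2. A Telescoping Property of the Correction Term

In this section, we rewrite the method in a normalized form and relate $\theta_k$ to the geometry of the level surfaces. For positive quantities, $a\asymp b$ means that $a/b$ lies between two positive constants. Derivatives are measured in the operator norm.

Suppose that $g_k^Td_k<0$, that (1.4) holds and that $g_{k+1}\ne0$. As noted in [11], formula (1.6) gives a descent direction if

$$\tau_{k+1}>\max\{g_{k+1}^Td_k,0\}. \tag{2.1}$$

We define

$$p_k=\frac{d_k}{-g_k^Td_k},\qquad \lambda_k=-g_k^Ts_k,\qquad \eta_k=\frac{\theta_k}{s_k^Ty_k},\qquad \rho_k=\frac{\tau_{k+1}-g_{k+1}^Td_k}{-g_k^Td_k}. \tag{2.2}$$

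Then $g_k^Tp_k=-1$, $g_{k+1}^Tp_k=-l_k$, $s_k=\lambda_kp_k$ and $s_k^Ty_k=(1-l_k)\lambda_k$. Condition (2.1) is equivalent to $\rho_k>\max\{l_k,0\}$. Since $g_{k+1}^Td_{k+1}=\beta_{k+1}\rho_kg_k^Td_k$, the recurrence (1.2) becomes

$$\rho_kp_{k+1}=p_k-(\rho_k-l_k)\frac{g_{k+1}}{\|g_{k+1}\|^2}. \tag{2.3}$$

Let $P(x)$ be the orthogonal projection onto $g(x)^\perp$, and put $w_k=\|P(x_k)p_k\|$. Applying $P(x_{k+1})$ to (2.3), we obtain

$$\|p_k\|^2=w_k^2+\frac1{\|g_k\|^2},\qquad \rho_k^2w_{k+1}^2=w_k^2+\frac1{\|g_k\|^2}-\frac{l_k^2}{\|g_{k+1}\|^2}. \tag{2.4}$$

For formula (1.9), we have

$$\rho_k=1+(1-l_k)t_k\eta_k,\qquad \frac{\beta_{k+1}}{\beta_{k+1}^{DY}}=\frac1{1+t_k\eta_k}. \tag{2.5}$$

Finally, definition (1.7) can be written as

$$f(x_k)-f(x_{k+1})=\lambda_k\left(\frac{1+l_k}2+\frac{(1-l_k)\eta_k}6\right). \tag{2.6}$$

Away from stationary points, a large $w_k$ means that $d_k$ is almost orthogonal to $g_k$. This is the stalling described by Powell [9]. By (2.4) and (2.5), each negative correction amplifies $w_k$, so we must control sums of the $\eta_k$. For this purpose we introduce

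$$\Phi(x,d)=\log\left(\|g(x)\|^2\,u^T\nabla^2f(x)u\right),\qquad u=\frac{P(x)d}{\|P(x)d\|}, \tag{2.7}$$

and write $\Phi_k=\Phi(x_k,d_k)$. For a strictly convex quadratic function, $e^\Phi$ is the classical first integral of Joachimsthal [6] for geodesics on an ellipsoid. If $\beta_{k+1}>0$, then $P(x_{k+1})d_{k+1}$ is a positive multiple of $P(x_{k+1})s_k$, and hence

$$\Phi_{k+1}=\Phi(x_{k+1},s_k). \tag{2.8}$$

By a *modulus* we mean a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. Then $\omega(h)/h$ is nonincreasing, so $\omega(h)\ge h$ on $[0,1]$.

**Lemma 2.1** *Let $f$ be of class $C^3$ on a ball, and suppose that on this ball*

$$\|\nabla^jf\|\le M\quad(j=1,2,3),\qquad \|\nabla^3f(x)-\nabla^3f(z)\|\le M\omega(\|x-z\|).$$

*Let $x$ and $x+s$ lie in the ball, let $h=\|s\|>0$ and $v=s/h$, and define $y$, $\theta$ and $\eta$ for this step as above. Assume that*

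$$\|g(x)\|\ge1/M,\qquad |g(x)^Ts|\le Mh^2,\qquad s^Ty\ge h^2/M. \tag{2.9}$$

*If $h$ is sufficiently small, then $\Phi(x,s)$, $\Phi(x+s,s)$ and*

$$\kappa(x,v)=\frac{\nabla^3f(x)[v,v,v]}{2v^T\nabla^2f(x)v}$$

*are well defined and $O(1)$, and*

$$\eta=\kappa(x,v)h+O(h\omega(h)), \tag{2.10}$$

$$\Phi(x+s,s)-\Phi(x,s)=2\eta+O(h\omega(h)). \tag{2.11}$$

*The bound on $h$ and the implied constants depend only on $M$.*

**Proof.** Put $\varphi(\zeta)=f(x+\zeta v)$. By (2.9), for small $h$ we have $\varphi'=O(h)$, $\varphi''\ge1/(2M)$ and $\|g\|\ge1/(2M)$ on the whole segment. Two integrations by parts give

$$\theta=3\int_0^h\zeta(h-\zeta)\varphi'''(\zeta)\,d\zeta=\frac{h^3}2\varphi'''(0)+O(h^3\omega(h)).$$

Dividing by $s^Ty=h^2(\varphi''(0)+O(h))$ yields (2.10).

Now let $g$, $H=\nabla^2f$ and $P$ be evaluated at $x+\zeta v$. Since $Pv=v-\varphi'g/\|g\|^2$, the function $Q(\zeta)=\|g\|^2(Pv)^TH(Pv)$ satisfies

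$$Q=\|g\|^2\varphi''-2\varphi'\,g^THv+(\varphi')^2\frac{g^THg}{\|g\|^2}=\|g\|^2\varphi''+O(h).$$

We differentiate the middle expression. Every term that still contains the factor $\varphi'$ is $O(h)$, and so

$$Q'=2(g^THv)\varphi''+\|g\|^2\varphi'''-2\varphi''\,g^THv+O(h)=\|g\|^2\varphi'''+O(h).$$

It follows that $Q\asymp1$ and

$$(\log Q)'=\varphi'''/\varphi''+O(h)=2\kappa(x,v)+O(\omega(h)).$$

Moreover, $\Phi(x+\zeta v,s)=\log Q-\log\|Pv\|^2$ and $\|Pv\|^2=1-O(h^2)$. Integrating over $[0,h]$ and using (2.10), we obtain (2.11). □

By (2.8) and (2.11), $\eta_k$ equals $(\Phi_{k+1}-\Phi_k)/2$ up to an error of higher order. Thus negative corrections are compensated by positive ones, provided that all of them enter $\rho_k$ with the same coefficient. In view of (2.5), this is what the choice (1.10) achieves.

## 3. Global Convergence without Truncation

In this section, we replace the condition $\tau_{k+1}\ge d_k^Ty_k$ of [11] by a lower bound that contains $\theta_k$ with its sign. Let $C^{3,\omega}$ denote the class of $C^3$ functions on $\mathbf R^n$ such that $\|\nabla^3f(x)-\nabla^3f(z)\|=O(\omega(\|x-z\|))$ on every bounded set. This class contains $C^4$ for every modulus $\omega$.

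**Assumption 3.1** (1) *The level set $\{x\mid f(x)\le f(x_0)\}$ is bounded.*

(2) *$f\in C^{3,\omega}$ for a modulus that satisfies the Osgood condition*

$$\int_0^1\frac{dh}{\omega(h)}=\infty. \tag{3.1}$$

Condition (3.1) holds for $\omega(h)=h$ and for moduli of order $h\log(1/h)$. It fails for $\omega(h)=h^\nu$ with $0<\nu<1$.

**Theorem 3.2** *Suppose that Assumption* 3.1 *holds, and let $t\in\mathbf R$ and $\mu>0$. Let $\{x_k\}$ be generated by* (1.2) *under the Wolfe conditions. Suppose that each iteration either restarts or uses* (1.6), *and that in the latter case* (2.1) *holds together with*

$$-g_k^Ts_k\ge\mu\|s_k\|^2, \tag{3.2}$$

$$\tau_{k+1}\ge d_k^Ty_k+\frac t{1-l_k}\,\frac{\theta_k}{\alpha_k}. \tag{3.3}$$

*Then all search directions are descent directions, and either a stationary point is reached or $\liminf_{k\to\infty}\|g_k\|=0$.*

**Proof.** The descent property follows from (2.1). Suppose that the sequence is infinite and that $\|g_k\|\ge c>0$ for all $k$. Let $L$ be a Lipschitz constant of $g$ on a ball that contains the level set. By (1.4),

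$$(1-\sigma)\lambda_k\le s_k^Ty_k\le L\|s_k\|^2=L\lambda_k^2\|p_k\|^2. \tag{3.4}$$

Since $\sum\lambda_k<\infty$ by (1.3), we obtain the Zoutendijk condition $\sum\|p_k\|^{-2}<\infty$. Hence $w_k\to\infty$ by (2.4). A restart gives $w_{k+1}=0$, so there are only finitely many restarts. From now on, we consider only sufficiently large $k$. Then $\sum w_k^{-2}<\infty$.

From (3.2) and $\lambda_k=\|s_k\|/\|p_k\|$, we have $\|s_k\|\le1/(\mu w_k)$. By (3.2) and (3.4), the conditions (2.9) hold with a constant independent of $k$. Therefore Lemma 2.1 and (2.8) give

$$\Phi_k=O(1),\qquad \eta_k=O(w_k^{-1}),\qquad \Phi_{k+1}-\Phi_k=2\eta_k+O(w_k^{-1}\omega(w_k^{-1})).$$

Condition (3.3) means $\rho_k\ge1+t\eta_k$. Thus (2.4) yields

$$\log w_{k+1}\le\log w_k-t\eta_k+O(w_k^{-2}).$$

In the increments of $V_k=\log w_k+\frac t2\Phi_k$, the terms $t\eta_k$ cancel, and we get

$$V_{k+1}-V_k\le O(w_k^{-1}\omega(w_k^{-1})).$$

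Put $z_k=e^{-V_k}$. Then $z_k\asymp1/w_k$, so $z_k\to0$ and $\sum z_k^2<\infty$. The last inequality implies

$$z_k-z_{k+1}\le Cz_k^2\omega(z_k)$$

for some constant $C$. In particular, $z_{k+1}\ge z_k/2$.

Let $G(z)=\int_z^1dh/\omega(h)$. If $z_{k+1}<z_k$, then

$$G(z_{k+1})-G(z_k)\le\frac{z_k-z_{k+1}}{\omega(z_k/2)}\le2Cz_k^2.$$

Otherwise the left-hand side is nonpositive. Hence $G(z_k)$ is bounded above, which contradicts (3.1) because $z_k\to0$. □

## 4. A Conjugate Gradient Method with Negative Corrections

In this section, we apply Theorem 3.2 to a family that contains both the truncated and the untruncated formulas. Let $\mathcal I$ be the set of slope ratios accepted by the line search, where $0\in\mathcal I\subset(-\infty,\sigma]$. The Wolfe, strong Wolfe and exact line searches correspond to $\mathcal I=(-\infty,\sigma]$, $[-\sigma,\sigma]$ and $\{0\}$, respectively. Given two functions $\psi_+,\psi_-:\mathcal I\to[0,\infty)$, we set

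$$t_k=\begin{cases}\psi_+(l_k)&(\theta_k\ge0),\\ \psi_-(l_k)&(\theta_k<0).\end{cases} \tag{4.1}$$

The truncated formula (1.8) corresponds to $\psi_-\equiv0$.

**Algorithm 4.1**

Step 0. Choose $x_0$ and $\mu\ge0$. Put $d_0=-g_0$ and $k=0$. Stop if $g_0=0$.

Step 1. Find $\alpha_k>0$ such that (1.3) holds and $l_k\in\mathcal I$. Put $x_{k+1}=x_k+\alpha_kd_k$. Stop if $g_{k+1}=0$.

Step 2. Compute $\tau_{k+1}$ from (1.7), (1.9) and (4.1).

Step 3. If (2.1) and (3.2) hold, define $\beta_{k+1}$ by (1.6). Otherwise put $\beta_{k+1}=0$.

Step 4. Put $d_{k+1}=-g_{k+1}+\beta_{k+1}d_k$, increase $k$ by one and return to Step 1.

The test (3.2) is in the spirit of the cautious update of Li and Fukushima [7]. It is void if $\mu=0$.

**Theorem 4.1** *Suppose that Assumption* 3.1 *holds and that*

$$\sup_{l\in\mathcal I}(1-l)\psi_-(l)\le\inf_{l\in\mathcal I}(1-l)\psi_+(l). \tag{4.2}$$

*Let $\{x_k\}$ be an infinite sequence generated by Algorithm* 4.1.

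(1) *If $\mu>0$, then $\liminf_{k\to\infty}\|g_k\|=0$.*

(2) *If $f$ is strongly convex, then $x_k$ converges to the minimizer, even for $\mu=0$.*

**Proof.** Let $t$ be the right-hand side of (4.2). Then $(1-l_k)t_k\theta_k\ge t\theta_k$ for either sign of $\theta_k$, which is (3.3). Thus (1) follows from Theorem 3.2.

If $\nabla^2f\succeq mI$ with $m>0$, then $f(x_{k+1})\le f(x_k)$ implies $-g_k^Ts_k\ge\frac m2\|s_k\|^2$, so Theorem 3.2 applies again. By strong convexity, $\liminf\|g_k\|=0$ implies that the decreasing sequence $f(x_k)$ tends to the minimum value. Hence $x_k$ tends to the minimizer. □

For a strongly convex function, exact steps satisfy (1.3) with $\delta=m/(2L)$, where $L$ is as in (3.4). Part (2) therefore covers the exact line search without any test on function values.

We mention two special cases. First, the untruncated choice (1.10) satisfies (4.2) for every $\mathcal I$. It gives the formula

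$$\tau_{k+1}=d_k^Ty_k-t\,\frac{\theta_k}{s_k^Ty_k}\,g_k^Td_k, \tag{4.3}$$

which needs no more evaluations than (1.8). For $t=1$ and $f\in C^4$, the estimate of [12, 13] quoted in Section 1 and the bound $\theta_k=O(\|s_k\|^3)$ show that

$$\alpha_k\tau_{k+1}=s_k^T\nabla^2f(x_{k+1})s_k+O(|l_k|\,\|s_k\|^3+\|s_k\|^4)$$

for both signs of $\theta_k$. With (1.8), the error remains of third order when $\theta_k<0$, however accurate the line search is.

Second, for constant weights $\psi_\pm\equiv t^\pm$ and the strong Wolfe conditions, (4.2) becomes

$$t^-\le\frac{1-\sigma}{1+\sigma}\,t^+. \tag{4.4}$$

## 5. Necessity of the Conditions

In this section, we show that (3.1) and (4.2) are sharp. We assume throughout that

$$\mu=0,\qquad 0\in\mathcal I\subset(2\delta-1,\sigma]. \tag{5.1}$$

In particular, $\delta<1/2$. This covers the exact line search, and the strong Wolfe conditions with $\sigma<1-2\delta$. The examples also apply to $\mu>0$ after $f$ is multiplied by a large constant, since this preserves the iterates and enforces (3.2).

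We first construct a spiral on which no correction is positive. We prescribe the iterates and realize their gradients by adding disjointly supported terms to a quadratic function. Liu, Wang, Wen, Yuan and Zhang [8] used this interpolation device, with a similar separation argument, to obtain a sharp Hölder threshold for the Hessian in the two-dimensional DFP method.

We identify $\mathbf R^2$ with $\mathbf C$, so that $x^Tz=\mathrm{Re}(\bar xz)$. Fix a $C^\infty$ function $\chi$ that equals $1$ for $|x|\le1/2$ and $0$ for $|x|\ge1$. Let $t=\psi_-(0)$, let $\omega$ be a modulus, let $\varepsilon>0$, and let $K$ be a positive integer or $\infty$. Starting from $e_0=\varepsilon$, $A_0=\varepsilon/(1+\varepsilon^2)$ and $x_0=1$, we define

$$b_k=\frac1{1+A_k},\qquad e_{k+1}=\begin{cases}\varepsilon b_k^2\omega(b_k)&(k+1<K),\\0&(k+1\ge K),\end{cases}\qquad \hat\eta_k=-3(e_k+e_{k+1})A_k, \tag{5.2}$$

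$$A_{k+1}=\frac{A_k}{1+t\hat\eta_k}+\frac{e_{k+1}}{1+e_{k+1}^2},\qquad B_k=1-e_kA_k,\qquad x_{k+1}=\frac{1+ie_{k+1}}{1-iB_k/A_k}\,x_k. \tag{5.3}$$

**Lemma 5.1** *If $K=\infty$, assume that $t>0$ and that* (3.1) *fails. Let $\varepsilon$ be sufficiently small, depending only on $t$ and $\delta$. Then there is a function $f$ on $\mathbf R^2$ with the following properties.*

(1) *$\|\nabla^2f-I\|\le C_0\varepsilon$ everywhere, where $C_0$ is an absolute constant.*

(2) *Algorithm* 4.1 *with exact steps generates the points $x_k$ without restarts, and* (1.3) *holds strictly. Moreover,*

$$g_k=(1-ie_k)x_k,\qquad \bar x_kp_k=-B_k+iA_k,\qquad |\eta_k|\le15\varepsilon b_k.$$

(3) *If $K=\infty$, then $f\in C^{3,\omega}$, $b_k\to0$ and $\inf_k|x_k|>0$.*

(4) *If $K<\infty$, then $f\in C^\infty$, $f(x)=|x|^2/2$ near the origin, $x_k\to0$, and $A_k=A_K$ for $k\ge K$. Moreover, $A_K\to\infty$ as $K\to\infty$.*

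**Proof.** We assume $\varepsilon\le1/(30t+8)$ and proceed in five steps.

(i) *Bounds for the recurrence.* We claim that $A_k>0$ and

$$e_k\le4\varepsilon b_k^2,\qquad |\hat\eta_k|\le15\varepsilon b_k,\qquad 0\le A_{k+1}-A_k\le1. \tag{5.4}$$

The first inequality holds for $k=0$ because $b_0\ge1/2$. If it holds for $k$, then $A_kb_k\le1$ gives the second. Hence $1/2\le1+t\hat\eta_k\le1$ and

$$0\le A_{k+1}-A_k\le2tA_k|\hat\eta_k|+\varepsilon\le(30t+1)\varepsilon\le1.$$

It follows that $b_k/2\le b_{k+1}\le b_k$, which gives the first inequality for $k+1$. This proves (5.4). We also obtain $1/2\le B_k\le1$ and $e_k\le8\varepsilon b_k^2\omega(b_k)$.

For any $t\ge0$ and any modulus, the sequence defined with $K=\infty$ satisfies $A_k\to\infty$. Otherwise $e_k$ would be bounded away from zero, while $A_{k+1}-A_k\ge e_{k+1}/2$. The sequence with finite $K$ agrees with this one up to the index $K-1$. Therefore $A_K\to\infty$ as $K\to\infty$.

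(ii) *Separation of the points.* Let $r_k=|x_k|$, and let $a_k=\arctan e_{k+1}+\arctan(B_k/A_k)$ be the angle from $x_k$ to $x_{k+1}$. We have

$$\frac{r_k^2}{r_{k+1}^2}=\frac{1+B_k^2/A_k^2}{1+e_{k+1}^2},\qquad \frac{b_k}2\le\frac{B_k}{A_k}\le\frac1{A_k},\qquad e_{k+1}\le\frac{b_k^2}8.$$

Using $\arctan(1/A_k)\le\pi b_k$ and $\log(1+b_k^2/4)\ge b_k^2/5$, we obtain

$$\frac{b_k}4\le a_k\le4b_k,\qquad \frac{b_k^2}{16}\le\log\frac{r_k}{r_{k+1}}\le\frac1{2A_k^2}. \tag{5.5}$$

Let $j>k$. If $a_k+\dots+a_{j-1}\le\pi$, then $|x_j-x_k|\ge r_k\sin(b_k/4)$. Otherwise $j-k\ge N:=\lceil\pi/(4b_k)\rceil$. By (5.4), each of $b_k,\dots,b_{k+N-1}$ is at least $b_k/2$, and so

$$\log(r_k/r_j)\ge Nb_k^2/64\ge b_k/100.$$

In both cases, $|x_j-x_k|\ge b_kr_k/200$. Since $R_k=b_kr_k/500$ is decreasing, the closed discs with centers $x_k$ and radii $R_k$ are pairwise disjoint. None of them contains the origin.

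(iii) *The function.* We define

$$f(x)=\frac12|x|^2+\sum_{k<K}u_k(x),\qquad u_k(x)=\chi\!\left(\frac{x-x_k}{R_k}\right)(-ie_kx_k)^T(x-x_k).$$

The terms have disjoint supports, and

$$\|\nabla^ju_k\|\le C_je_kr_kR_k^{1-j}\qquad(1\le j\le4) \tag{5.6}$$

with absolute constants. In particular, $\|\nabla^2u_k\|\le C_0\varepsilon$ by (5.4). For $K<\infty$, this proves (1). It also completes the proof of (4), since $A_k$ is constant for $k\ge K$ and then $r_k\to0$ by (5.5).

(iv) *The case $K=\infty$.* Since $A_kb_k\ge A_0b_0$, we have

$$A_{k+1}-A_k\ge tA_k|\hat\eta_k|\ge3t\varepsilon(A_0b_0)^2\omega(b_k).$$

Hence $b_k-b_{k+1}=b_kb_{k+1}(A_{k+1}-A_k)\ge c\,b_k^2\omega(b_k)$ with $c>0$, and

$$c\sum_kb_k^2\le\sum_k\int_{b_{k+1}}^{b_k}\frac{dh}{\omega(h)}<\infty.$$

Thus $\sum A_k^{-2}<\infty$, and (5.5) gives $\inf r_k>0$.

Consequently $R_k\asymp b_k\to0$, and (5.6) becomes $\|\nabla^ju_k\|=O(R_k^{3-j}\omega(R_k))$. As the supports are disjoint, the series converges in $C^3$, and (1) holds. The bounds for $j=3,4$ give

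$$\|\nabla^3u_k(x)-\nabla^3u_k(z)\|\le C\omega(R_k)\min\{1,|x-z|/R_k\}\le C\omega(|x-z|).$$

At most two terms contribute for any pair $x,z$. Hence $f\in C^{3,\omega}$, and (3) is proved.

(v) *The iteration.* Take $C_0\varepsilon<1$, so that $f$ is strongly convex. By construction, $f(x_k)=r_k^2/2$ and $g(x_k)=(1-ie_k)x_k$. The initial direction $p_0=-1/\bar g_0$ satisfies $\bar x_0p_0=-B_0+iA_0$.

Suppose that the algorithm has reached $x_k$ with $\bar x_kp_k=-B_k+iA_k$. By (5.3),

$$\bar x_{k+1}p_k=A_k(e_{k+1}+i).$$

Thus $\overline{(x_{k+1}-x_k)}\,p_k=A_ke_{k+1}+B_k>0$, so $x_{k+1}$ lies on the search ray. Furthermore,

$$g(x_{k+1})^Tp_k=\mathrm{Re}\left[(1+ie_{k+1})A_k(e_{k+1}+i)\right]=0,$$

so $x_{k+1}$ is the exact minimizer on this ray. Expression (1.7) vanishes for the values and gradients of $|x|^2/2$. Therefore

$$\theta_k=3(-ie_kx_k-ie_{k+1}x_{k+1})^Ts_k=-3\lambda_k(e_k+e_{k+1})A_k,$$

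that is, $\eta_k=\hat\eta_k\le0$. By (2.6), condition (1.3) holds strictly for small $\varepsilon$. Since $\rho_k=1+t\hat\eta_k\ge1/2$, there is no restart. Finally, (2.3) gives

$$\bar x_{k+1}p_{k+1}=\frac{A_k(e_{k+1}+i)}{\rho_k}-\frac{1-ie_{k+1}}{1+e_{k+1}^2}=-B_{k+1}+iA_{k+1}.$$

This proves (2) by induction. □

The case $K=\infty$ immediately gives the following theorem.

**Theorem 5.2** *Suppose that* (5.1) *holds, that $\psi_-(0)>0$, and that the modulus $\omega$ violates* (3.1). *Then there are a strongly convex function $f\in C^{3,\omega}$ on $\mathbf R^2$ and an initial point for which Algorithm* 4.1 *with exact steps never restarts and*

$$\inf_k\|g_k\|>0,\qquad \eta_k\to0.$$

*Both $\sup_k|\eta_k|$ and $\sup_x\|\nabla^2f(x)-I\|$ can be made arbitrarily small.*

Next we suppose that (4.2) fails. Then there are $l^-,l^+\in\mathcal I$ such that

$$c^-:=(1-l^-)\psi_-(l^-)>c^+:=(1-l^+)\psi_+(l^+).$$

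Put $v_k=d_k/\|d_k\|$ and $\kappa_k=\kappa(x_k,v_k)$. On a strongly convex function, each slope ratio less than one is attained by exactly one positive step. We may therefore define the steps by

$$l_k=l^-\quad\text{if }\kappa_k<0,\qquad l_k=l^+\quad\text{if }\kappa_k\ge0. \tag{5.7}$$

Let

$$F(x)=\tfrac12|x|^2+\varepsilon\chi(x/2)(\mathrm{Re}\,x)^3,$$

where $\varepsilon\le1/50$ is so small that $\|\nabla^2F-I\|\le1/10$. The next lemma shows that a sufficiently stalled iteration cannot reach the minimizer of any function near $F$.

**Lemma 5.3** *There is a constant $W$ with the following property. Let $f$ be a strongly convex $C^4$ function on $\mathbf R^2$ whose derivatives of orders $0,\dots,4$ differ from those of $F$ by at most $\varepsilon/2$ for $|x|\le4$. Suppose that $1\le f(x_m)\le5$ and $w_m\ge W$ at some iteration $m$, and that* (5.7) *is used for $k\ge m$. Then, for all $k\ge m$, condition* (1.3) *holds, no restart occurs, $|\eta_k|\le\varepsilon$ and $\|g_k\|\ge1/3$. Moreover, $\eta_k\to0$.*

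**Proof.** We have $0.45|x|^2\le F(x)\le0.55|x|^2$ and $\|\nabla F(x)\|\ge0.9|x|$. Together with the convexity of $f$, these bounds show that

$$\{f\le5\}\subset\{|x|\le3.5\},\qquad \{f\le\tfrac14\}\subset\{|x|<1\},\qquad \|g\|\ge\tfrac13\ \text{ on }\{\tfrac18\le f\le5\}.$$

Also $\frac12I\preceq\nabla^2f\preceq2I$ for $|x|\le4$. All constants below are independent of $f$, $k$ and $W$.

(i) *One step.* Suppose that $1/8\le f(x_k)\le5$ and that $w_k$ exceeds a sufficiently large constant $W_0$. The slope of $f$ at $x_k$ along $v_k$ is $-1/\|p_k\|$, and $\|p_k\|\asymp w_k$. Hence the step (5.7) has length $h_k\asymp w_k^{-1}$, and $\lambda_k\asymp w_k^{-2}$. Lemma 2.1 applies with $\omega(h)=h$ and gives

$$\eta_k=\kappa_kh_k+O(w_k^{-2})=O(w_k^{-1}).$$

Since $(1+l^\pm)/2>\delta$, relation (2.6) shows that (1.3) holds and that

$$f(x_k)-f(x_{k+1})\asymp w_k^{-2}. \tag{5.8}$$

Since $\rho_k=1+O(w_k^{-1})$, condition (2.1) holds and $\rho_k-l_k\asymp1$.

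If $\kappa_k$ and $\theta_k$ are both negative, then $\rho_k-1=c^-\eta_k$. If both are nonnegative, then $\rho_k-1=c^+\eta_k$. In the remaining cases, both $\eta_k$ and $\kappa_kh_k$ are $O(w_k^{-2})$. Putting $\bar c=(c^-+c^+)/2$ and $\gamma=(c^--c^+)/2>0$, we have in all cases

$$\rho_k=1+\bar c\,\eta_k-\gamma|\kappa_k|h_k+O(w_k^{-2}).$$

By (2.4), (2.8) and (2.11), the quantity $V_k=\log w_k+\frac{\bar c}2\Phi_k$ satisfies

$$V_{k+1}-V_k=\gamma|\kappa_k|h_k+O(w_k^{-2}). \tag{5.9}$$

In particular, $V_{k+1}-V_k\ge-C(f(x_k)-f(x_{k+1}))$ by (5.8). The total decrease of $f$ is bounded, and $\Phi_k=O(1)$. Thus there is a constant $c_1>0$ such that, by induction, $w_k\ge c_1W\ge W_0$ as long as $f(x_k)\ge1/8$, provided that $W$ is large.

(ii) *Rotation of the direction.* We continue to assume $f(x_k)\ge1/8$, and write $x\times z$ for the determinant of two vectors. By (2.3),

$$\rho_k\,g_{k+1}\times p_{k+1}=g_{k+1}\times p_k=g_k\times p_k+O(1).$$

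Since $|g_k\times p_k|=\|g_k\|w_k$, the sign of $g_k\times p_k$ does not change. Again by (2.3), we have $\rho_kp_{k+1}-p_k=O(1)$ and

$$\rho_k\,p_k\times p_{k+1}=(\rho_k-l_k)\frac{g_{k+1}\times p_k}{\|g_{k+1}\|^2}.$$

The direction therefore turns always in the same sense, through an angle of exact order $w_k^{-1}$. Measuring angles in that sense, we can write $\mathrm{Re}\,v_k=\cos\xi_k$ with $\xi_{k+1}-\xi_k\asymp w_k^{-1}$.

(iii) *The region $1/8\le f\le1/4$.* Here

$$|\nabla^3f(x_k)[v_k,v_k,v_k]|\ge6\varepsilon|\cos\xi_k|^3-\frac\varepsilon2\ge\varepsilon\left(1+\frac92\cos2\xi_k\right),$$

where we used $z^{3/2}\ge(3z-1)/2$ for $z=\cos^2\xi_k$. Hence there is a constant $a>0$ such that

$$\gamma|\kappa_k|h_k\ge a\left(1+\frac92\cos2\xi_k\right)(\xi_{k+1}-\xi_k).$$

Put $U_k=V_k-\frac{9a}4\sin2\xi_k$. For large $W$, relation (5.9) gives

$$U_{k+1}-U_k\ge a(\xi_{k+1}-\xi_k)-O(w_k^{-2})\ge c_2w_k^{-1}$$

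with $c_2>0$. Since $e^{-U_k}\asymp w_k^{-1}$, it follows from (5.8) that

$$f(x_k)-f(x_{k+1})\le C\left(e^{-U_k}-e^{-U_{k+1}}\right). \tag{5.10}$$

Suppose now that some $f(x_k)$ is less than $1/8$. Let $j'$ be the first such index, and let $j$ be the first index with $f(x_j)\le1/4$. By (5.8), $f(x_j)\ge1/4-O(W^{-2})$. Summing (5.10) over $j\le k<j'$ gives $f(x_j)-f(x_{j'})=O(W^{-1})$. This is a contradiction for large $W$.

Thus $f(x_k)\ge1/8$, and part (i) applies, for all $k\ge m$. Finally, (5.8) implies $w_k\to\infty$, so $\eta_k\to0$. □

It remains to reach the situation of Lemma 5.3 from the standard initial direction $d_0=-g_0$.

**Theorem 5.4** *Suppose that* (5.1) *holds and that* (4.2) *fails. Then there are a strongly convex polynomial $f$ on $\mathbf R^2$ and a nonempty open set of initial points, from each of which Algorithm* 4.1 *has a run without restarts such that*

$$\inf_k\|g_k\|>0,\qquad \eta_k\to0.$$

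*Both $\sup_k|\eta_k|$ and the supremum of $\|\nabla^2f-I\|$ on the initial level set can be made arbitrarily small.*

**Proof.** Fix a small $\varepsilon$, and let $W$ be given by Lemma 5.3. We apply Lemma 5.1 with $\omega(h)=h$ and a finite $K$ such that $A_K>3W$. Call the resulting function $\tilde f$. Choose $m\ge K$ so large that $\tilde f(x)=|x|^2/2$ for $|x|\le2|x_m|$.

With $S=3/|x_m|$, replace $\tilde f(x)$ by $S^2\tilde f(x/S)$ and $x_k$ by $Sx_k$. This scaling preserves the iteration, the numbers $\eta_k$ and $\bar x_kp_k$, and the bound on the Hessian. Now $|x_m|=3$ and $w_m=A_K/3>W$. The function

$$f^*(x)=\tilde f(x)+\varepsilon\chi(x/2)(\mathrm{Re}\,x)^3$$

equals $F$ for $|x|\le4$ and equals $\tilde f$ for $|x|\ge2$. It satisfies $\|\nabla^2f^*-I\|=O(\varepsilon)$ with an absolute constant. Its values and gradients at $x_0,\dots,x_m$ are those of $\tilde f$. By strict convexity, the first $m$ iterations with exact steps are therefore the same for both functions, and $f^*(x_m)=9/2$.

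Let $R=2|x_0|\ge6$. The initial level set lies in the open disc of radius $R$. For exact steps, the product

$$t_k\theta_k=\psi_+(0)\max\{\theta_k,0\}+\psi_-(0)\min\{\theta_k,0\}$$

is continuous in $\theta_k$. Thus the first $m$ iterations depend continuously on the initial point and on the strongly convex objective, measured in the $C^2$ norm on this disc. The strict inequalities (1.3), (2.1), $w_m>W$ and $1<f(x_m)<5$ persist under small perturbations. Continuing with (5.7) and applying Lemma 5.3, we obtain the required run for all initial points near $x_0$ and all strongly convex $C^4$ functions that are sufficiently close to $f^*$ in $C^4$ on the disc.

To find a polynomial among these functions, take a polynomial $q$ that is close to $f^*$ in $C^4$ for $|x|\le3R$, and put

$$f(x)=q(x)+\left(\frac{|x|}{2R}\right)^{2j}.$$

The added term is convex, and it tends to zero in $C^4$ on $|x|\le R$ as $j\to\infty$. The least eigenvalue of its Hessian is $2j(2R)^{-2}(|x|/(2R))^{2j-2}$. For large $j$, this exceeds $1+\|\nabla^2q(x)\|$ on all of $|x|\ge3R$. Hence $f$ is strongly convex on $\mathbf R^2$. □

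In Theorems 5.2 and 5.4, relation (2.5) shows that $\beta_{k+1}/\beta_{k+1}^{DY}$ tends to one and can be kept arbitrarily close to one throughout. These failures are therefore not prevented by a safeguard of the form $\theta_k\ge-c\,s_k^Ty_k$ with a fixed $c>0$.

We can now state the complete characterization.

**Theorem 5.5** *Let $n\ge2$, let $\omega$ be a modulus, and suppose that* (5.1) *holds.*

(1) *Every infinite sequence generated by Algorithm* 4.1 *converges to the minimizer for every strongly convex $f\in C^4$ if and only if* (4.2) *holds.*

(2) *If $\psi_-(0)>0$, then the same is true for every strongly convex $f\in C^{3,\omega}$ if and only if both* (4.2) *and* (3.1) *hold.*

**Proof.** The sufficiency follows from Theorem 4.1. For $n=2$, the necessity follows from Theorems 5.2 and 5.4, since polynomials belong to both classes. For $n>2$, we add half the sum of squares of the remaining variables to $f$ and start with these variables equal to zero. □

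If $\psi_+=\psi_-=\psi$, condition (4.2) says that $(1-l)\psi(l)$ is constant on $\mathcal I$. Hence (1.10) is the only untruncated rule of this form whose convergence is guaranteed. Likewise, the bound (4.4) is best possible when $\sigma<1-2\delta$. Finally, Theorem 5.4 with $\mathcal I=\{0,\sigma\}$ shows that a constant $t_k>0$ in (1.9) can fail under the strong Wolfe conditions whenever $\delta<1/2$, however small $\sigma$ is.

## 6. Conclusion

We have determined when the truncation in the Yabe-Sakaiwa method can be removed on strongly convex functions, for the weights (4.1) and the line searches (5.1). On $C^4$ functions, convergence is guaranteed exactly when (4.2) holds. This singles out the weight $t_k=t/(1-l_k)$ for the untruncated formula. If negative corrections are kept at exact steps, the Osgood condition on the third derivative is the exact smoothness requirement.

Our results concern convergence only, and we have made no numerical experiments. When $l^-\ne l^+$, the run in Theorem 5.4 selects particular steps among the acceptable ones, so it need not be produced by a given line search routine. For nonconvex functions, we have used the restart test (3.2), and we have not determined whether it can be dropped.
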